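# SVR-based Observers for Unknown Unstable Linear Systems: A Staircase Law and Its Sample Complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how well an open-loop unstable linear system can be tracked by an observer learned offline from $N$ roll-outs of length $T_0$. For almost every such system, a learned time-invariant observer diverges at least as fast as the state. Time-varying linear observers do much better, and we determine their optimal performance. Assign to each unstable eigenvalue $\lambda_j$ the horizon $T_j=T_0+\log N/(2\log|\lambda_j|)$. For generic systems and large $N$, the optimal mean square output residual at time $k$ is the Kalman value times
$$\prod_j|\lambda_j|^{2\lfloor k/T_j\rfloor},$$
up to factors $1+o(1)$ in the value and in $k$. A Support Vector Regression (SVR) estimate, followed by a Kalman predictor and an all-pass correction, attains this staircase. For fixed $T_0$, the optimal divergence exponent is therefore asymptotic to $2\sum_j\log^2|\lambda_j|/\log N$. Polynomial observers of degree $o(k)$ cannot improve it. For a system known only to lie in an interval matrix, the optimal worst-case growth factor is exactly the logarithmic capacity of the union of the unit disc and the possible eigenvalues.

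## 1 Introduction

Observers for unknown systems are often built in two steps: a model is fitted to recorded data, and a filter is designed for that model. Dean et al. [2] gave finite-sample bounds for identification from multiple roll-outs, without assuming stability. Tsiamis, Matni and Pappas [3] proved an end-to-end rate $\tilde{\mathcal O}(1/\sqrt N)$ for the Kalman filter of a stable system. They noted that they could not guarantee a bounded error when $\rho(A)\ge1$. Ding et al. [1] combined full-state roll-outs, an SVR estimator and entrywise error intervals to design a gain $L$ that makes $A-LC$ stable, and applied it to unstable systems as well.

Online methods cover other regimes. Logarithmic regret is known for non-explosive systems [4]. Recent results admit unstable plants whose trajectories are kept under control by the input [5, 6]. For explosive time series, predictors that are refitted along the observed trajectory were studied in [7, 8].

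When the observer is fixed before deployment, stability of $A-LC$ is not enough, because the model error multiplies a growing state. Divergence under model mismatch is classical [9]. What seems not to have been asked is: **how small can the error of an offline-learned observer be at time $k$, and how much do more roll-outs help?**

Three difficulties arise. 1) Different modes are learned at different exponential scales. 2) The optimum ranges over observers with arbitrary memory and time variation. 3) A lower bound must recover the exact Kalman constant, uniformly in $k$.

**Table 1.** Guarantees for learned observers and predictors.

| Work | Learning | Regime | Guarantee |
|---|---|---|---|
| This paper | Offline | $\rho(A)>1$, open loop | Matching upper and lower bounds |
| [1] | Offline | See Remark 1 | Steady-state upper bound |
| [3] | Offline | $\rho(A)<1$ | Steady-state upper bound |
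| [4] | Online | $\rho(A)\le1$ | Regret |
| [5, 6] | Online | Unstable plants kept under control | Regret |

Several of our tools have earlier sources. Cancelling a mode by a zero is the internal model principle [10], and repeated internal models are a known remedy for frequency uncertainty [11]. Blaschke products are standard in the study of filtering limitations [12]. Capacity governs the prediction error of certain singular stationary sequences, in work going back to Rosenblatt and surveyed in [13]. Monic Chebyshev polynomials are used to precondition linear systems in [14].

We make three contributions.

- We show that learned time-invariant observers cannot reduce the divergence exponent, and we construct a time-varying SVR-based observer that does.
- We prove that this observer is asymptotically optimal among all offline linear observers, including the constant. This gives the staircase law and the sample complexity of the exponent.
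- We compute the optimal worst-case growth factor for every interval matrix with positive radii, without spectral assumptions.

Section 2 sets up the problem, and Section 3 bounds the estimation error. Section 4 constructs the observer, and Section 5 proves its optimality. Examples and conclusions follow in Sections 6 and 7. The longer proofs are in the appendices.

**Notation.** The spectral and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$, and $\rho$ is the spectral radius. We use the delay variable $\zeta=1/z$ and write $R_A(\zeta)=(I-\zeta A)^{-1}$. The root mean square of $\|F(\zeta)\|_F$ on $|\zeta|=1$ is $\|F\|_{L^2}$. The letter $c$ denotes a constant that may change between occurrences. It never depends on $N$, $T_0$, $k$ or the observer.

## 2 Problem Setup

Consider
$$x_{k+1}=Ax_k+Bu_k+w_k,\qquad y_k=Cx_k+v_k,\qquad x_0=0,\tag{1}$$
with $x_k\in\mathbb R^n$, $u_k\in\mathbb R^m$ and $y_k\in\mathbb R^p$. The sequences $u,w,v$ are independent, centered, white and Gaussian, with covariances $\sigma_u^2I,\sigma_w^2I,\sigma_v^2I$. The variances are positive and known. The matrix $C$ is known and has rank $p$, while $A$ and $B$ are unknown.

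The sample complexity results are local, around a matrix $A_\star$.

**Assumption 1.** The pair $(A_\star,C)$ is detectable, and $A_\star$ has no eigenvalue on the unit circle. Its eigenvalues $\lambda_1,\dots,\lambda_r$ outside the circle are simple, with $r\ge1$ and $|\lambda_1|=\rho(A_\star)$.

Almost every unstable matrix satisfies this assumption.

### 2.1 Data Collection

As in [1], the data are $N$ independent roll-outs of (1), with states $x_0^i,\dots,x_{T_0}^i$ and inputs $u_0^i,\dots,u_{T_0-1}^i$. When $N\to\infty$, the matrix $B$ is fixed and $T_0=T_0(N)\ge2$ is arbitrary.

### 2.2 SVR Procedure

Eliminating the slack variables from the quadratic-loss SVR of [1] gives ridge regression. With $z_t^i=[x_t^i;u_t^i]$ and $\gamma>0$,
$$[\tilde A,\tilde B]=\Big(\sum_{i,t}x_{t+1}^iz_t^{i\top}\Big)\Big(\gamma I+\sum_{i,t}z_t^iz_t^{i\top}\Big)^{-1}.\tag{2}$$
Write $\Delta A=A-\tilde A$ and $\Delta B=B-\tilde B$.

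### 2.3 Observer Synthesis

The observer runs on a fresh trajectory of (1). An *offline linear observer* has the form
$$\tilde x_k=g_k+\sum_{i=1}^k\big(G_{k,i}y_{k-i}+H_{k,i}u_{k-i}\big),\tag{3}$$
where the coefficients are arbitrary measurable functions of the training data. It is *time-invariant* if $G_{k,i}$ and $H_{k,i}$ do not depend on $k$. An *offline observer of degree* $d_k\ge1$ replaces (3) by a polynomial of degree at most $d_k$ in the past outputs and inputs.

With expectations over the fresh trajectory only, define
$$J_k=\mathbb E\|\tilde x_k-x_k\|^2,\qquad V_k=\mathbb E\|y_k-C\tilde x_k\|^2,\qquad \chi=\limsup_{k\to\infty}\frac{\log V_k}{2k}.$$
The cost $J$ of [1] is the long-run average of $J_k$. For $C=I$, the case simulated there, $J_k=V_k-n\sigma_v^2$.

We use the following standard facts [15, 16]. For detectable $(A,C)$, the equations
$$P=APA^\top+\sigma_w^2I-K\Sigma K^\top,\qquad \Sigma=CPC^\top+\sigma_v^2I,\qquad K=APC^\top\Sigma^{-1}$$
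have a unique solution $P\succeq0$ with $\rho(A-KC)<1$, and it is continuous in $A$. Put $W=I+\zeta CR_AK$. Whether or not $A$ is stable,
$$W\Sigma W^*=\sigma_v^2I+\sigma_w^2CR_AR_A^*C^\top\tag{4}$$
at every point of the unit circle where $R_A$ is defined. Our benchmark is the steady-state Kalman value $V_\star=\operatorname{tr}\Sigma$, computed at $A_\star$.

## 3 SVR Estimation Error Along Unstable Modes

The observer is especially sensitive to the action of $\Delta A$ on unstable eigenvectors. In these directions the estimate is more accurate than its norm bound indicates.

**Lemma 1.** Let $0<\delta<1$, $\sigma=\min(\sigma_u,\sigma_w)$ and
$$\kappa=\frac2\sigma\left(\sigma_w\sqrt{\frac{n(n+m)}\delta}+\frac{\gamma\|[A,B]\|}{\sigma\sqrt N}\right).$$
With probability at least $1-\delta-12(n+m)^2/N$,
$$\|[\Delta A,\Delta B]\|\le\frac\kappa{\sqrt N},\qquad \|\Delta A\,\xi\|\le\frac{\kappa|\lambda|^{2-T_0}}{\sqrt N}$$
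for every unit eigenvector $\xi$ of $A$ with eigenvalue $\lambda\ne0$.

*Proof.* Given in Appendix A.

This suggests the definitions
$$T_j=T_0+\frac{\log N}{2\log|\lambda_j|},\qquad \epsilon_j=|\lambda_j|^{-T_j}=\frac{|\lambda_j|^{-T_0}}{\sqrt N},\qquad \Pi(t)=\prod_{j=1}^r|\lambda_j|^{2\lfloor t/T_j\rfloor}.\tag{5}$$
Mode $j$ is learned to accuracy about $\epsilon_j$, and it amplifies this error to order one in $T_j$ steps.

## 4 Results on Observer Design

For an observer (3) and a fixed $k$, put
$$S_0=I,\qquad S_i=-CG_{k,i},\qquad D_i(A)=\sum_{l=0}^iS_lCA^{i-l}.$$

**Lemma 2.** Every linear observer satisfies
$$V_k\ge\mathcal V_k(A):=\sum_{i=0}^{k-1}\Big(\sigma_v^2\|S_i\|_F^2+\sigma_w^2\|D_i(A)\|_F^2\Big).\tag{6}$$
If $A\xi=\lambda\xi$ and $\lambda\neq0$, then
$$D_i(A)\xi=\lambda^i\Big(\sum_{l=0}^iS_l\lambda^{-l}\Big)C\xi.\tag{7}$$

*Proof.* In $y_k-C\tilde x_k$, the coefficient of $v_{k-i}$ is $S_i$, and that of $w_{k-1-i}$ is $D_i(A)$. Independence gives (6), and substitution gives (7). ∎

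Thus $\sum_lS_l\zeta^l$ must nearly annihilate $C\xi$ at the unknown point $1/\lambda$. A time-invariant observer has to do so exactly.

**Theorem 1.** Fix $N,T_0,B$ and any rule for learning a time-invariant observer. For Lebesgue-almost every $A$ with $\rho(A)>1$, almost surely $\chi\ge\log\rho(A)$ and $J=\infty$.

*Proof.* Given in Appendix B.

**Remark 1.** The observers of [1] and [3] are time-invariant. The finite bound on $J$ in [1, Theorem 3] therefore does not extend to open-loop unstable systems, even when $A-LC$ is stable. We use none of the bounds in [1].

Our observer adds a further zero near $1/\lambda_j$ about every $T_j$ steps.

**Algorithm 1.**

1. Compute (2) and the Kalman gain $L$ of $(\tilde A,C)$. If this pair is not detectable, output zero.
2. Starting from $\hat x_0=0$, run
$$\nu_t=y_t-C\hat x_t,\qquad \hat x_{t+1}=\tilde A\hat x_t+\tilde Bu_t+L\nu_t.$$
3. For each eigenvalue $\tilde\lambda_j$ of $\tilde A$ outside the unit circle, compute $\tilde T_j$ as in (5). At time $k$, with $\alpha=(\log N)^{-1/2}$, set
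$$q_j=\Big\lfloor\frac{(1+\alpha)k}{\tilde T_j}\Big\rfloor,\qquad b_k(\zeta)=\prod_j\left(\frac{1-\tilde\lambda_j\zeta}{1-\zeta/\overline{\tilde\lambda_j}}\right)^{q_j}=\sum_{i\ge0}b_{k,i}\zeta^i.$$
4. With $C^\dagger$ a right inverse of $C$, output
$$\tilde x_k=\hat x_k-C^\dagger\sum_{i=1}^kb_{k,i}\nu_{k-i}.$$

Conjugate eigenvalues receive equal exponents, so the coefficients are real. Each factor of $b_k$ has constant modulus $|\tilde\lambda_j|$ on the unit circle. Each added zero therefore costs a factor $|\tilde\lambda_j|^2$ in variance.

**Theorem 2.** Let Assumption 1 hold, $\gamma=\mathcal O(\sqrt N)$ and $\eta>0$. For every sequence of true matrices $A_N\to A_\star$, Algorithm 1 satisfies, with probability tending to one,
$$V_k\le(1+\eta)\,V_\star\,\Pi\big((1+\eta)k\big)\qquad\text{for all }k\ge1.$$

*Proof.* Given in Appendix C.

## 5 Results on Optimal Observer Analysis

No learning rule improves on Theorem 2, even if it is told $A_\star$ and $B$.

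**Theorem 3.** Under Assumption 1, there are probability measures $\pi_N$ on $\{A:\|A-A_\star\|\le N^{-1/2}\}$ with the following property. Draw $A$ from $\pi_N$, and then draw the training data from $A$. For every rule for learning a linear observer, every $\eta\in(0,1)$ and every $k_N\to\infty$,
$$\sup_{k\ge k_N}\mathbb P\Big\{V_k\le(1-\eta)\,V_\star\,\Pi\big((1-\eta)k\big)\Big\}\longrightarrow0.\tag{8}$$
If $p<n$, then also
$$\sup_{k\ge1}\mathbb P\Big\{J_k\le|\lambda_1|^{2(k-(1+\eta)T_1)}\Big\}\longrightarrow0.\tag{9}$$

*Proof.* Given in Appendix D.

The restriction $k\ge k_N$ removes the transient caused by the known initial state. By (9), the staircase does not extend to the unmeasured part of the state.

Nonlinear kernels are proposed as an extension in [1]. Observers built from polynomial kernels reduce to the linear case, as far as exponents are concerned.

**Lemma 3.** Replacing an observer of degree $d_k=o(k)$ by its homogeneous linear part multiplies $V_k$ and $J_k$ by at most $e^{o(k)}$ as $k\to\infty$. This is uniform in $A$ and in the coefficients.

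*Proof.* Given in Appendix E.

Below, a value is called *optimal* if Algorithm 1 attains it as in Theorem 2 and no rule improves it under $\pi_N$.

**Corollary 1.** Let Assumption 1 hold and $N\to\infty$.

(a) If $k/T_j\to t_j\in(0,\infty)\setminus\mathbb Z$ for every $j$, the optimal $V_k$ over linear observers converges to $V_\star\prod_j|\lambda_j|^{2\lfloor t_j\rfloor}$.

(b) Over linear observers, and also over observers of degree $o(k)$, the optimal exponent is $(1+o(1))\bar\chi$, where
$$\bar\chi=\sum_{j=1}^r\frac{\log|\lambda_j|}{T_j}=\sum_{j=1}^r\frac{2\log^2|\lambda_j|}{\log N+2T_0\log|\lambda_j|}.$$

*Proof.* For (a), take $\eta$ so small that the floors in Theorems 2 and 3 agree.

For (b), note that $(2k)^{-1}\log\Pi(tk)\to t\bar\chi$ for fixed $N$. Theorem 2 then gives the upper bound. If a linear observer has $\chi<(1-\eta)\bar\chi$, the event in (8) holds for all large $k$. By Fatou's lemma, this has probability at most the supremum in (8). Lemma 3 extends the conclusion to degree $o(k)$. ∎

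**Remark 2.** For fixed $T_0$, reaching an exponent $\varepsilon\to0$ takes
$$N=\exp\Big((2+o(1))\,\varepsilon^{-1}\sum_j\log^2|\lambda_j|\Big)$$
roll-outs. Longer roll-outs are far more effective, since $\bar\chi\le T_0^{-1}\sum_j\log|\lambda_j|$. All choices $\gamma=\mathcal O(\sqrt N)$ give the same staircase, and no other choice lowers it.

We now turn to the uncertainty description of [1]. Let
$$\mathcal A=\{A:|A_{ij}-\bar A_{ij}|\le r_{ij}\ \text{for all }i,j\},\qquad r_{ij}>0.$$
Let $\Omega$ be the union of the closed unit disc and the spectra of all $A\in\mathcal A$. This set is compact.

For a compact set $\Omega\subset\mathbb C$, let $t_k(\Omega)$ be the least supremum norm on $\Omega$ of a monic polynomial of degree $k$. The Fekete–Szegő theorem states that $t_k(\Omega)^{1/k}$ tends to the logarithmic capacity $\operatorname{cap}\Omega$. Capacity is also continuous along decreasing sequences of compact sets [17, Chapter 5].

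**Theorem 4.** Fix $B$ and an interval matrix $\mathcal A$ as above. With the infimum taken over linear observers with deterministic coefficients,
$$\lim_{k\to\infty}\Big(\inf\,\sup_{A\in\mathcal A}V_k\Big)^{1/(2k)}=\operatorname{cap}\Omega.$$
The corresponding limit for $J_k$ is $\operatorname{cap}\Omega$ if $p=n$, and $\max_{z\in\Omega}|z|$ if $p<n$. The limits are the same for observers of degree $d_k=o(k)$.

*Proof.* Given in Appendix F.

Theorem 4 allows wide intervals, Jordan blocks and eigenvalues on the unit circle.

## 6 Numerical Examples

The following values are evaluations of the limit formulas. They are not simulations or finite-$N$ guarantees.

### 6.1 A Scalar Staircase

Let $A_\star=2$ and $C=\sigma_w=\sigma_v=1$. Then $V_\star=3+\sqrt5$ and $T_1=T_0+\frac12\log_2N$. Corollary 1(a) gives the following limits.

| Range of $k/T_1$ | $(0,1)$ | $(1,2)$ | $(2,3)$ | $(3,4)$ |
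|---|---|---|---|---|
| Optimal $J_k$ | 4.24 | 19.9 | 82.8 | 334 |

### 6.2 The Unstable System of [1]

This system has eigenvalues $1.01$ and $1.01\pm0.01\sqrt2$, so two modes are unstable. Their horizons are about $T_0+21.0\log N$ and $T_0+50.2\log N$. The step factors are about $1.049$ and $1.020$. For fixed $T_0$, the optimal exponent is asymptotically about $1.34\times10^{-3}/\log N$, compared with $\log\rho(A_\star)\approx2.39\times10^{-2}$.

### 6.3 An Interval Crossing the Stability Boundary

Let $n=p=1$ and $\mathcal A=[a_-,a]$, with $-1\le a_-\le1<a$. The map $z+1/z$ sends the complement of $\Omega$ conformally onto the complement of $[-2,a+1/a]$, with derivative one at infinity. A segment has capacity equal to a quarter of its length, so
$$\operatorname{cap}\Omega=1+\frac{(a-1)^2}{4a}.$$
For $a=1.1$, the optimal worst-case root mean square error grows by a factor $1.0023$ per step, while the state grows by $1.1$.

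## 7 Conclusion

We determined the asymptotically optimal performance of offline linear observers for generic unstable systems. The residual variance starts at the Kalman level and is multiplied by $|\lambda_j|^2$ after every $T_j$ steps. An SVR-based observer attains this law. Under interval uncertainty, the optimal growth factor is a logarithmic capacity.

Three cases are not covered here:

- the staircase for repeated unstable eigenvalues;
- the shape of the transition between two steps, and useful constants for moderate $N$;
- deployment under feedback, and observers that refit the model online and so leave the classes of Section 2.3.

## Appendix A. Proof of Lemma 1

Let $\Gamma=\sum_{t<T_0}\mathbb E z_tz_t^\top$. This matrix is block diagonal, and $\Gamma\succeq\sigma^2I$ because $T_0\ge2$. The contribution of $w_0$ to $x_{T_0-1}$ shows that its state block dominates $\sigma_w^2A^{T_0-2}(A^{T_0-2})^\top$.

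The matrices $Z_i=\Gamma^{-1/2}\sum_tz_t^iz_t^{i\top}\Gamma^{-1/2}$ are independent and have mean $I$. The trace of $Z_i$ is the squared norm of a centered Gaussian vector. Hence
$$\mathbb E\|Z_i\|_F^2\le\mathbb E(\operatorname{tr}Z_i)^2\le3(n+m)^2.$$
By Chebyshev's inequality, $\sum_iZ_i\succeq(N/2)I$ except with probability at most $12(n+m)^2/N$.

Put $Y=\sum_{i,t}w_t^iz_t^{i\top}$. Its summands are martingale differences, so $\mathbb E\|Y\Gamma^{-1/2}\|_F^2=Nn(n+m)\sigma_w^2$. From (2),
$$[\Delta A,\Delta B]\Gamma^{1/2}=(\gamma[A,B]-Y)\Gamma^{-1/2}\Big(\sum_iZ_i+\gamma\Gamma^{-1}\Big)^{-1}.$$
Markov's inequality gives $\|[\Delta A,\Delta B]\Gamma^{1/2}\|\le\sigma\kappa/\sqrt N$ with the stated probability. By the two lower bounds on $\Gamma$, both $\|[\Delta A,\Delta B]\|$ and $\|\Delta A\,A^{T_0-2}\|$ are then at most $\kappa/\sqrt N$. Apply the latter matrix to $\xi$. ∎

## Appendix B. Proof of Theorem 1

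Fix the data, so that $S_0,S_1,\dots$ is a fixed sequence. Let $\rho(A)>1$, and suppose that
$$\limsup_k\mathcal V_k(A)^{1/(2k)}<\rho(A).\tag{10}$$
Then $\|S_i\|+\|D_i(A)\|=\mathcal O(\varrho^i)$ for some $\varrho\in(1,\rho(A))$. Let $(\lambda,\xi)$ be an eigenpair with $|\lambda|=\rho(A)$. The point $1/\lambda$ lies in the open disc of convergence of $S(\zeta)=\sum_iS_i\zeta^i$. Dividing (7) by $\lambda^i$ and letting $i\to\infty$ gives $S(1/\lambda)C\xi=0$.

Thus either $(A,C)$ is unobservable or $\det S(1/\lambda)=0$. Since $\det S(0)=1$, the function $\det S$ has at most countably many zeros in that disc. Unobservability confines $A$ to a proper algebraic set, and so does having a prescribed eigenvalue. Hence (10) holds only on a null set of unstable matrices.

For every $A$, the data, omitting the zero initial states, have a Lebesgue density. By Fubini's theorem, (10) fails almost surely for almost every unstable $A$. Then (6) gives $\chi\ge\log\rho(A)$.

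Finally, $\mathcal V_k$ is nondecreasing for a time-invariant observer, so $V_k\to\infty$. Since $V_k\le\|C\|^2J_k+p\sigma_v^2$, we get $J_k\to\infty$ and $J=\infty$. ∎

## Appendix C. Proof of Theorem 2

Write $A=A_N$. Let $\lambda_j'\to\lambda_j$ be its unstable eigenvalues, and define $T_j',\epsilon_j'$ from them by (5). Work on the event of Lemma 1 with $\delta=1/\log N$. There $\kappa=\mathcal O(\sqrt{\log N})$, $\tilde A\to A_\star$, and $L$ tends to the Kalman gain of $A_\star$. All estimates below hold for large $N$, uniformly in $k$.

**Step 1: eigenvalue errors.** Let $E_j$ and $\tilde E_j$ be the rank-one spectral projectors of $A$ and $\tilde A$ for mode $j$. They converge to the same nonzero projector, and
$$\tilde E_j\,\Delta A\,E_j=(\lambda_j'-\tilde\lambda_j)\tilde E_jE_j.$$
Lemma 1 therefore gives
$$\|\Delta A\,E_j\|\le c\kappa\epsilon_j',\qquad|\lambda_j'-\tilde\lambda_j|\le c\kappa\epsilon_j'.\tag{11}$$

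**Step 2: the residual.** Regard signals as formal power series in $\zeta$. Put $\Phi=\zeta CR_{\tilde A-LC}$, which is analytic and bounded by $c$ on the closed unit disc. Subtracting the recursions for $x$ and $\hat x$ gives
$$\nu=\big[v+\Phi(w-Lv)\big]+\Phi\,\Delta B\,u+\zeta\Phi\,\Delta A\,R_A(w+Bu).\tag{12}$$
The residual $y_k-C\tilde x_k$ is the coefficient of $\zeta^k$ in $b_k\nu$.

For a series $F$ driven by unit white noise, the output at time $k$ has root mean square $\|F\|_{(k)}=(\sum_{i\le k}\|F_i\|_F^2)^{1/2}$. If $F$ is analytic on the closed disc, then $\|F\|_{(k)}\le\|F\|_{L^2}$.

On the circle, $|b_k|=\beta:=\prod_j|\tilde\lambda_j|^{q_j}$. The transfer function of the bracket in (12) converges in $L^2$ to that of the steady-state innovation at $A_\star$. The bracket therefore contributes at most $\beta(\sqrt{V_\star}+o(1))$ to $\sqrt{V_k}$. The term containing $\Delta B$ contributes $o(\beta)$.

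With $E_0=I-\sum_jE_j$,
$$R_A=R_{AE_0}E_0+\sum_j\frac{E_j}{1-\lambda_j'\zeta}.$$
The first summand is analytic and bounded by $c$ on the closed disc. Since $\Delta A\to0$, it also contributes $o(\beta)$.

**Step 3: the unstable terms.** Fix $j$ and let $f=\zeta b_k\Phi\,\Delta A\,E_j$. Each factor of $b_k$ is bounded in the disc by its modulus on the circle. By (11), the factor for mode $j$ is at most $c\kappa\epsilon_j'$ in modulus at $1/\lambda_j'$. Thus
$$\sup_{|\zeta|\le1}\|f(\zeta)\|\le c\beta\kappa\epsilon_j',\qquad \|f(1/\lambda_j')\|\le\beta(c\kappa\epsilon_j')^{q_j+1}.$$
Write
$$\frac{f(\zeta)}{1-\lambda_j'\zeta}=\frac{f(\zeta)-f(1/\lambda_j')}{1-\lambda_j'\zeta}+\frac{f(1/\lambda_j')}{1-\lambda_j'\zeta}.$$
The first term is analytic on the closed disc and has $L^2$ norm $o(\beta)$. The second has $\|\cdot\|_{(k)}$ at most $c\beta(c\kappa\epsilon_j')^{q_j+1}|\lambda_j'|^k$.

By (11), $\tilde T_j/T_j'=1+o(\alpha)$. Hence
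$$k<\frac{(q_j+1)\tilde T_j}{1+\alpha}\le(1-\alpha/2)(q_j+1)T_j'.$$
Using $|\lambda_j'|^{-T_j'}=\epsilon_j'\le N^{-1/2}$, we obtain
$$(c\kappa\epsilon_j')^{q_j+1}|\lambda_j'|^k\le\big(c\kappa N^{-\alpha/4}\big)^{q_j+1}=o(1).$$
Altogether, $V_k\le(V_\star+o(1))\beta^2$.

**Step 4: comparison with $\Pi$.** We have $\tilde\lambda_j\to\lambda_j$ and $\tilde T_j/T_j\to1$. With $s=k/T_j$, this gives $q_j\le\lfloor(1+\eta/3)s\rfloor$.

If $s\le3/\eta$, then $q_j$ is bounded, so
$$|\tilde\lambda_j|^{q_j}\le(1+o(1))|\lambda_j|^{\lfloor(1+\eta)s\rfloor}.$$
If $s>3/\eta$, then $\lfloor(1+\eta)s\rfloor\ge(1+2\eta/3)s$, and the same inequality follows by taking logarithms. Therefore $\beta^2\le(1+o(1))\Pi((1+\eta)k)$. ∎

## Appendix D. Proof of Theorem 3

We use an elementary fact about affine maps.

**Lemma 4.** If $\|f_0+Fh\|\le a$ for all $h$ in a subset of $[0,1]^n$ of measure $\delta>0$, then every column of the complex matrix $F$ has norm at most $2a/\delta$.

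*Proof.* Let $Fe_i\ne0$. On each line parallel to $e_i$, the admissible points have diameter at most $2a/\|Fe_i\|$. Integrate over these lines. ∎

**Step 1: the prior.** Choose unit eigenvectors $\xi_j$ of $A_\star$, real for real eigenvalues and conjugate for conjugate pairs. Let $\theta=(s_j,h_j)_j$, where $s_j\in[0,1]$ and $h_j\in[0,1]^n$ are uniform. These variables are independent, except that conjugate modes share their values. Put
$$\tau_j=\frac{\epsilon_j}{\log N},\qquad \zeta_j(s)=\frac{1-\tau_js}{\lambda_j},\qquad \xi_j^\theta=\xi_j+\tau_jh_j.$$
Let $A_\theta$ agree with $A_\star$ on its stable subspace and have eigenpairs $(1/\zeta_j(s_j),\xi_j^\theta)$. For large $N$ this defines a real matrix. Let $\pi_N$ be its law.

By construction, $\|(A_\theta-A_\star)\xi_j^\theta\|\le c\tau_j$. It follows that
$$\|A_\theta-A_\star\|\le c\max_j\tau_j\le N^{-1/2},\qquad\|(A_\theta-A_\star)\xi_j\|\le c\tau_j.$$
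Under $A_\star$, the $\xi_j$-coordinate of $x_t$ has second moment at most $c|\lambda_j|^{2t}$. The laws of the training data therefore satisfy
$$\mathrm{KL}(\mathbb P_{A_\star}\|\mathbb P_{A_\theta})=\frac N{2\sigma_w^2}\sum_{t<T_0}\mathbb E_{A_\star}\|(A_\theta-A_\star)x_t\|^2\le cN\sum_j\tau_j^2|\lambda_j|^{2T_0}\le\frac c{\log^2N}.$$
By Pinsker's inequality, generating the data from $A_\star$ instead changes every probability by at most $c/\log N$. The observer is then independent of $\theta$. It suffices to prove (8) and (9) uniformly over deterministic observers.

Fix $\delta\in(0,1)$, and let constants also depend on $\delta$ and $\eta$. Put
$$U^2=(1-\eta)V_\star\Pi((1-\eta)k),\qquad \mathcal G=\{\theta:\mathcal V_k(A_\theta)\le U^2\}.$$
Suppose that $\mathcal G$ has measure greater than $\delta$. We derive a contradiction for all large $N$, uniformly in the observer and in $k\ge k_N$. By (6), this proves (8).

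**Step 2: truncation.** Fix $\theta^0=(s_j^0,h_j^0)_j\in\mathcal G$. Write $A=A_{\theta^0}$, and let $W,\Sigma$ belong to this matrix. By averaging in (6), some integer $\ell\in[(1-\eta/2)k,k)$ satisfies $\|D_\ell(A)\|_F\le cU/\sqrt k$.

Put $S(\zeta)=\sum_{i\le\ell}S_i\zeta^i$. The recursion $D_i=D_{i-1}A+S_iC$ gives
$$SCR_A=\sum_{i\le\ell}D_i(A)\zeta^i+\zeta^{\ell+1}D_\ell(A)AR_A.$$
Since $\|R_A\|\le c$ on the circle, (4), (6) and Parseval's identity yield
$$\|SW\Sigma^{1/2}\|_{L^2}\le(1+c/\sqrt k)\,U.\tag{13}$$
Set $\mu_j=U|\lambda_j|^{-\ell}$. By (6), (7) and $|\zeta_j(s)|\le1/|\lambda_j|$,
$$\|S(\zeta_j(s_j))C\xi_j^\theta\|\le c\mu_j\qquad\text{for all }\theta\in\mathcal G.\tag{14}$$

**Step 3: smallness in every direction.** By Fubini's theorem, there is a set $\mathcal E_j\subset[0,1]$ of measure at least $\delta/2$ with the following property. For each $s_j\in\mathcal E_j$, the inequality in (14) holds on a set of $h_j$ of measure at least $\delta/2$.

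Apply Lemma 4 with $F=\tau_jS(\zeta_j(s))C$, and use the full row rank of $C$. For $s\in\mathcal E_j$ this gives the first of the bounds
$$\|S(\zeta_j(s))\|\le c\mu_j/\tau_j,\qquad\|S(\zeta_j(s))C\xi_j^{\theta^0}\|\le c\mu_j.\tag{15}$$
The second follows from the first and (14), because changing $h_j$ moves $\xi_j^\theta$ by at most $\sqrt n\,\tau_j$.

**Step 4: separated nodes.** In this appendix, let $q_j=\lfloor(1-\eta)k/T_j\rfloor$ and $Q=\sum_jq_j$. Then $Q\le ck/\log N$.

Starting from $s_j^0$, choose $q_j$ further points in $\mathcal E_j$ so that all $q_j+1$ points are at least $\delta/(4(q_j+1))$ apart. A greedy choice succeeds, since the excluded set always has measure less than $\delta/2$. For any one of these points, the product of its distances to the others is at least
$$\Big(\frac\delta{4(q_j+1)}\Big)^{q_j}\min_{0\le i\le q_j}i!\,(q_j-i)!\ \ge\ \Big(\frac\delta{8e}\Big)^{q_j}.\tag{16}$$
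Here we used $i!(q-i)!\ge2^{-q}q!$ and $q!\ge((q+1)/e)^q$.

Let $\mathcal Z_j$ be the image of the $q_j$ new points under $\zeta_j$, and put $\zeta_j^0=\zeta_j(s_j^0)$. Define the Blaschke product
$$\varphi(\zeta)=\prod_j\prod_{\omega\in\mathcal Z_j}\frac{\zeta-\omega}{1-\bar\omega\zeta}.$$
Then $|\varphi|=1$ on the circle, and $|\varphi(0)|\le\Pi((1-\eta)k)^{-1/2}$.

**Step 5: residues.** By (13) and the Cauchy–Schwarz inequality,
$$\left\|\frac1{2\pi\mathrm i}\oint_{|\zeta|=1}\frac{S(\zeta)W(\zeta)\Sigma^{1/2}}{\zeta\,\varphi(\zeta)}\,d\zeta\right\|_F\le(1+o(1))U.\tag{17}$$
The residue at zero is $\Sigma^{1/2}/\varphi(0)$. Since $\operatorname{tr}\Sigma\to V_\star$, its Frobenius norm is at least
$$(1-o(1))\,U/\sqrt{1-\eta}.\tag{18}$$

The remaining poles in the disc are at most simple and lie in the clusters $\mathcal Z_j\cup\{\zeta_j^0\}$. These clusters stay a fixed distance from each other and from zero. Near $\zeta_j^0$,
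$$W(\zeta)=\frac{C\xi_j^{\theta^0}\psi_j}{\zeta-\zeta_j^0}+\mathcal O(1),$$
where $\psi_j$ is a bounded row vector. By (14), the residue of $SW$ at $\zeta_j^0$ has norm at most $c\mu_j$. For $\omega\in\mathcal Z_j$, the bounds (15) and $|\omega-\zeta_j^0|\le\tau_j$ give
$$\|S(\omega)W(\omega)\|\le\frac{c\mu_j}{|\omega-\zeta_j^0|}.$$
Consequently, at each point of cluster $j$, the residue of the integrand in (17) has norm at most $c^{Q+1}\mu_j$ divided by the product of the distances to the other points of that cluster. By (16), this is at most $c^{Q+1}\mu_j\tau_j^{-q_j}$.

Cluster $j$ has $q_j+1\le2^{q_j}$ points, and $\tau_j^{-q_j}\le(\log N)^{q_j}|\lambda_j|^{(1-\eta)k}$. The norms of all residues away from zero therefore sum to at most
$$c\,U\,(c\log N)^Q\sum_j|\lambda_j|^{-\eta k/2}.$$
This is $o(U)$, because $Q\log(c\log N)=o(k)$ and $k\ge k_N\to\infty$. The residue theorem now makes (17) and (18) contradictory. This proves (8).

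**Step 6: unmeasured coordinates.** The coefficient of $w_0$ in $x_k-\tilde x_k$ is
$$M(A)=A^{k-1}-\sum_{i=1}^{k-1}G_{k,i}CA^{k-1-i}.\tag{19}$$
Put $F_s=I-\sum_{i=1}^{k-1}\zeta_1(s)^iG_{k,i}C$. On the event in (9), applying $M(A_\theta)$ to $\xi_1^\theta$ gives
$$\|F_{s_1}(\xi_1+\tau_1h_1)\|\le c\,\epsilon_1^{1+\eta}.$$
If $p<n$, then $F_s$ is the identity on $\ker C\ne\{0\}$. It therefore has a column of norm at least $n^{-1/2}$. By Lemma 4, conditionally on $s_1$, the event has probability at most
$$c\,\epsilon_1^{1+\eta}/\tau_1\le cN^{-\eta/2}\log N.$$
This proves (9). ∎

## Appendix E. Proof of Lemma 3

All signals up to time $k$ are homogeneous linear functions of a standard Gaussian vector of dimension $s=(k+1)(n+m+p)$. Each coordinate $f$ of the residual or state error is a polynomial of degree at most $d_k$ in that vector. For the linear part of the observer, the corresponding mean square is $\|\nabla f(0)\|^2$.

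Rotate coordinates so that $\nabla f(0)$ lies on the first axis. Expand $f$ in products $h_{\mathbf a}$ of orthonormal Hermite polynomials. For $0<t<1$, Mehler's formula gives
$$\sum_it^ih_i(0)^2=(1-t^2)^{-1/2},\qquad\sum_it^ih_i'(0)^2=t(1-t^2)^{-3/2}.$$
By the Cauchy–Schwarz inequality,
$$\|\nabla f(0)\|^2\le\mathbb Ef^2\sum_{|\mathbf a|\le d_k}\big(\partial_1h_{\mathbf a}(0)\big)^2\le t^{1-d_k}(1-t^2)^{-1-s/2}\,\mathbb Ef^2.$$
For large $k$ take $t^2=d_k/k$. The factor is then $e^{o(k)}$. Summing over coordinates completes the proof. ∎

## Appendix F. Proof of Theorem 4

**Lower bound.** Let $U^2=\sup_{\mathcal A}V_k$, $\ell=k-1$ and $\Psi(z)=\sum_{i\le\ell}S_iz^{\ell-i}$. By (6), $\|\Psi(z)\|\le c\sqrt k\,U$ on the closed unit disc.

The entries of $D_\ell(A)$ are polynomials of degree at most $\ell$ in the entries of $A$, bounded by $U/\sigma_w$ on $\mathcal A$. A. A. Markov's inequality states that a real polynomial of degree at most $\ell$ satisfies $\max|f'|\le\ell^2\max|f|$ on $[-1,1]$. Applied to each entry of $A$, it bounds all first partial derivatives of $D_\ell$ on $\mathcal A$ by $ck^2U$.

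The derivative of $A^i$ in the direction $XA-AX$ is $XA^i-A^iX$. Hence, for every $A\in\mathcal A$,
$$\Big\|\sum_{i\le\ell}S_iCXA^{\ell-i}-D_\ell(A)X\Big\|\le ck^2U\|X\|.$$
By linearity this also holds for complex $X$. Let $A\xi=\lambda\xi$ with $\|\xi\|=1$. Take $X=h\xi^*$ and apply the matrix on the left to $\xi$. This gives
$$\|\Psi(\lambda)Ch\|\le ck^2U\|h\|\qquad\text{for all }h\in\mathbb C^n.$$
Since $C$ has full row rank, $\|\Psi\|\le ck^2U$ throughout $\Omega$. The $(1,1)$ entry of $\Psi$ is monic of degree $k-1$. Thus $t_{k-1}(\Omega)\le ck^2U$, and the lower bound follows by taking $k$-th roots.

**Upper bound.** Let $\Omega_\eta$ be the closed $\eta$-neighborhood of $\Omega$. Let $\psi(z)=\sum_{i\le k}a_iz^{k-i}$ be a monic polynomial attaining $t_k(\Omega_\eta)$. Since $\Omega_\eta$ is symmetric under conjugation, we may take its coefficients to be real. Use the observer
$$\tilde x_k=-C^\dagger\sum_{i=1}^ka_iy_{k-i}.$$
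By Parseval's identity, the measurement noise contributes at most $p\sigma_v^2\,t_k(\Omega_\eta)^2$ to $V_k$.

Choose a cycle $\mathcal C\subset\Omega_\eta\setminus\Omega$ that winds once around every point of $\Omega$. For $0\le i<k$, the coefficient of $w_{k-1-i}+Bu_{k-1-i}$ in the residual is
$$C\sum_{l\le i}a_lA^{i-l}=\frac C{2\pi\mathrm i}\oint_{\mathcal C}z^{i-k}\psi(z)(zI-A)^{-1}dz.$$
To check this identity, note that all poles lie in $\Omega$ and expand the integrand at infinity.

We have $|z|>1$ on $\mathcal C$, and the resolvent is bounded on the compact set $\mathcal C\times\mathcal A$. Hence
$$\sup_{\mathcal A}V_k\le c_\eta\,k\,t_k(\Omega_\eta)^2.$$
Take $2k$-th roots, let $k\to\infty$, and then let $\eta\downarrow0$.

**State error.** We always have $J_k\ge n\sigma_w^2$. If $p=n$, then $J_k$ and $V_k$ are therefore within constant factors of each other, and their limits agree.

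If $p<n$, repeat the derivative argument with $M(A)$ from (19) and $U^2=\sup_{\mathcal A}J_k$. Choosing $0\ne h\in\ker C$ gives $|\lambda|^{k-1}\le ck^2U$ for every eigenvalue of every $A\in\mathcal A$. Together with $J_k\ge n\sigma_w^2$, this gives the lower bound $\max_\Omega|z|$. The observer $\tilde x_k=0$ attains it, since Cauchy's formula gives $\|A^i\|\le c_\eta(\max_\Omega|z|+\eta)^i$ uniformly on $\mathcal A$.

Lemma 3 extends all the lower bounds to observers of degree $o(k)$. ∎
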